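# Revisiting the Condition-Free Bound for Degree-Corrected Spectral Clustering: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-corrected spectral clustering (DCSC) partitions a graph using eigenvectors of a regularized Laplacian. Li et al. recently stated a bound on the number of nodes that the DCSC algorithm *ISC* mis-clusters relative to a partition of minimum average conductance. We prove this bound from three one-line inequalities, with the same constant, for every graph, number of clusters and $K$Means approximation ratio. The proof covers the regularizer $\delta=0.1$ of *ISC* and every $\delta\ge 1/638$. It shows that in this range the bound exceeds the number of nodes. Some restriction on $\delta$ is unavoidable: (i) the bound is false for $\delta\le 1/1279$, and (ii) for two clusters our proof covers exactly the values of $\delta$ for which it is true. We also give a short proof of a corrected bound that holds for every $\delta>0$.

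## 1. Introduction

Graph clustering divides the nodes of a graph into $K$ groups with few edges between them. Spectral clustering (SC) does this by (I) computing eigenvectors of a graph Laplacian, (II) forming an embedding from them, (III) normalizing it and (IV) running $K$Means. DCSC first adds a correction $\tau$ to every degree. The *ISC* algorithm of Qing and Wang [2] uses $K+1$ weighted eigenvectors and $\tau=\delta(d_{\min}+d_{\max})/2$. Its authors name $\delta=0.05$ and $\delta=0.1$ as the conventional choices and take $0.1$ as the default.

**Related Analysis for the Clustering Quality of *ISC*.** The main theorem of Li et al. [1, Theorem 4.5] asserts that the set $\mathcal M$ of nodes mis-clustered by *ISC* satisfies

$$|\mathcal M|\le B:=160(1+\alpha)(1+\lambda_1)^2\,\tilde\mu K\Psi. \tag{1}$$

Section 3 recalls the notation. They quote $\delta=0.1$ as an example and state no restriction on $\delta$. Their argument has four stages: aligning the embedding with cluster indicators by a singular value decomposition, bounding the $K$Means cost from above, bounding it from below, and relabeling clusters by an iteration with four cases.

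**Present Analysis & Extension.** We address three questions.

- **Q1**: Does (1) need these four stages?
- **Q2**: Does (1) hold for every $\delta>0$?
- **Q3**: What can be proved for every $\delta>0$?

The answers to **Q1** and **Q2** are both no. If the theorem of [1] is read as a statement about *ISC* with its conventional regularizer, we prove it in full. If it is read as a statement about all $\delta>0$, it is false, and we prove a replacement. Table 1 gives the details, including a narrow range that we do not fully settle.

*Table 1. Status of the bound (1).*

| Regularizer | Status | Reference |
|---|---|---|
| $\delta\ge 1/638$, including $0.05$ and $0.1$ | True for all graphs, $K$ and $\alpha$ | Theorem 4.1 |
| $1/1279<\delta<1/638$ | Decided for $K=2$, not fully decided for $K\ge3$ | Theorem 4.1, Proposition 4.3 |
| $\delta\le 1/1279$ | False for $K=2$, $\alpha=1$ | Proposition 4.3 |
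| Every $\delta>0$ | A corrected bound holds | Theorem 5.3 |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves (1) and examines its range of validity. Section 5 gives the corrected bound and Section 6 concludes. The proof of (1) uses neither Section 5 nor the appendices.

## 2. Related Work

### 2.1. Model-Free Analyses of Spectral Clustering

Peng, Sun and Zanetti [3] analyzed SC by comparing eigenvectors with cluster indicators and then estimating the $K$Means cost. Kolev and Mehlhorn [4] brought average conductance into this scheme. Mizutani [5] treated row normalization, under a gap assumption involving the ratio of the largest to the smallest cluster volume. Macgregor and Sun [6] simplified the eigenvector comparison and weakened the gap assumption for almost-balanced clusters.

These guarantees concern $K$ unweighted eigenvectors of the unregularized Laplacian. Li et al. [1] adapt [5, 6] to *ISC*. We know of no other argument for (1) and no earlier counterexample.

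### 2.2. Techniques Used in the Corrected Bound

Section 5 follows the scheme of [3] and combines known ideas, all proved below.

- Replacing a weighted embedding by an isometric low-rank matrix appears in Löffler, Zhang and Zhou [7].
- Comparing the subspace of a clustering with a leading eigenspace is central to the work of Meilă [8].
- The normalization inequality is [5, Lemma 1], and the treatment of approximate $K$Means follows Lei and Rinaldo [9].
- Matching clusters many-to-one and counting those missed comes from [6]. We replace its case analysis by a single greedy choice.
- A term $\lambda_{K+1}^2$ already occurs in the blockmodel analysis of *ISC* in [2].

## 3. Problem Statements & Preliminaries

Let $G$ be a simple undirected graph on $V=\{1,\dots,N\}$ without isolated nodes, and let $2\le K\le N-2$. Write $\mathbf A$ for its adjacency matrix, $d_i$ for the degrees and $\mathbf D=\operatorname{diag}(d_i)$. A nonempty set $S$ has **volume** $\mu(S)=\sum_{i\in S}d_i$ and **conductance** $\phi(S)=|E(S,V\setminus S)|/\mu(S)\in[0,1]$.

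**Definition 3.1 (Optimal Partition).** For a partition $S=(S_1,\dots,S_p)$ of $V$, put $\bar\phi(S)=\frac1p\sum_r\phi(S_r)$. Fix a $K$-way partition $\hat S$ minimizing $\bar\phi$, and call the minimum $\bar\phi_K(G)$. Let $\mu_{\max}$ and $\mu_{\min}$ be the largest and smallest volumes of its parts.

For $\delta>0$, put $\tau=\delta(d_{\min}+d_{\max})/2$, $\mathbf D_\tau=\mathbf D+\tau\mathbf I$ and $\mathbf L=\mathbf D_\tau^{-1/2}\mathbf A\mathbf D_\tau^{-1/2}$. Let $1>\lambda_1\ge\dots\ge\lambda_N>-1$ be the eigenvalues of $\mathbf L$, with orthonormal eigenvectors $\mathbf u_j$. *ISC* forms $\mathbf F=[\lambda_1\mathbf u_1,\dots,\lambda_{K+1}\mathbf u_{K+1}]$ and scales each nonzero row to unit length, obtaining $\tilde{\mathbf F}$.

**Definition 3.2 (Clustering Cost, [3]).** For a partition $C=(C_1,\dots,C_K)$, let

$$\operatorname{COST}(C)=\min_{\mathbf c_1,\dots,\mathbf c_K}\sum_a\sum_{i\in C_a}d_i\|\tilde{\mathbf F}_{i,:}-\mathbf c_a\|^2 .$$

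The best centers are the degree-weighted means. Let $\operatorname{OPT}$ be the least cost of a $K$-way partition. An **output of *ISC*** with approximation ratio $\alpha\ge1$ is a partition $C$ with $\operatorname{COST}(C)\le\alpha\operatorname{OPT}$.

**Definition 3.3 (Mis-Clustered Nodes).** For a permutation $\sigma$ of $\{1,\dots,K\}$, put $\mathcal M_\sigma=\bigcup_a(C_a\setminus\hat S_{\sigma(a)})$. Let $\mathcal M$ be one of these sets of least cardinality.

Finally, set

$$\tilde\mu=\frac{\mu_{\max}}{d_{\min}},\qquad \tilde d=\frac{d_{\min}}{d_{\max}+\tau},\qquad q=\tilde d\,\bigl(1-\bar\phi_K(G)\bigr),\qquad \Psi=\frac{1-q}{1-\lambda_{K+2}} .$$

Here $\Psi$ is the quantity $\Psi_{\rm ISC}$ of [1]. When $K\Psi>1$, that paper weakens (1) by replacing $K\Psi$ with $K^2\Psi^2$. We need no such distinction.

## 4. Proposed Analysis on Clustering Quality of DCSC: A Counting View

### 4.1. Basic Theoretical Analysis on *ISC*

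The following theorem answers **Q1**.

**Theorem 4.1 (Main Theoretical Result).** *If $\delta\ge1/638$, then for every $G$, $K$ and $\alpha\ge 1$, every output of ISC satisfies*

$$|\mathcal M|\le160(1+\alpha)(1+\lambda_1)^2\,\tilde\mu K\Psi .$$

*The same bound holds for any $\delta>0$ whenever $160(1+\alpha)(1-q^2)\ge1-1/K$.*

*Proof.* We use three inequalities.

1. $K\tilde\mu\ge N$, because $K\mu_{\max}\ge\mu(V)\ge Nd_{\min}$.
2. $1-\lambda_{K+2}\le1+\lambda_1$, because $\mathbf L$ has nonnegative entries, so that $|\lambda_j|\le|\mathbf u_j|^T\mathbf L|\mathbf u_j|\le\lambda_1$ for all $j$.
3. $\lambda_1\ge q$, because the Rayleigh quotient of $\mathbf L$ at $\mathbf D_\tau^{1/2}\mathbf 1$ is $\sum_id_i/\sum_i(d_i+\tau)\ge\tilde d\ge q$.

Together they give

$$B\ \ge\ 160(1+\alpha)(1+\lambda_1)(1-q)N\ \ge\ 160(1+\alpha)(1-q^2)N. \tag{2}$$

Since $\tau\ge\delta d_{\min}$, we have $0\le q\le1/(1+\delta)$. For $\delta\ge1/638$ it follows that

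$$B\ \ge\ 320\Bigl(1-\frac{638^2}{639^2}\Bigr)N=\frac{408640}{408321}\,N\ >\ N\ \ge\ |\mathcal M| .$$

For the second claim, each node is correctly placed under exactly one of the $K$ cyclic shifts $\sigma$. Averaging gives $|\mathcal M|\le(1-1/K)N$, and (2) applies again. $\square$

**Remark 4.2.** The proof works for any partition $C$, so in this range (1) carries no information about the quality of *ISC*. At $\delta=0.1$, (2) gives $B>55N$ on every graph. If $d_{\max}\ge2d_{\min}$, as in every dataset of [1], it gives $B\ge240N$ for every $\delta$.

### 4.2. General Theoretical Results for Small Corrections

We turn to **Q2**. For two clusters, no argument can cover more values of $\delta$ than the one above.

**Proposition 4.3.** *Fix $K=2$, $\alpha\ge1$ and $\delta>0$. The bound (1) holds for all graphs, all choices of eigenvectors and all outputs of ISC if and only if*

$$160(1+\alpha)\bigl(1-(1+\delta)^{-2}\bigr)\ge\tfrac12 . \tag{3}$$

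*In particular, (1) is false for $\alpha=1$ and $\delta\le1/1279$.*

Appendix A proves this with a graph on four nodes. That example is disconnected and involves ties. The next one needs neither feature.

**Proposition 4.4.** *There are connected graphs $G_m$ on $8m+1$ nodes with the following properties, for $K=2$, all large $m$ and all $0<\delta\le1/m$:*

- *(i) the optimal partition $\hat S$ is unique up to order;*
- *(ii) $K\Psi=O(1/m)$ and $\tilde\mu K\Psi=O(1)$;*
- *(iii) every partition of minimum clustering cost has $|\mathcal M|\ge m/7$.*

Thus no constant in place of $160(1+\alpha)$ makes (1) true for all $\delta$. The graph $G_m$ has three dense blocks, which *ISC* embeds near three orthonormal points. Conductance minimization merges the two blocks joined by the most edges, whereas $K$Means prefers a merge involving the smallest block. Appendix B gives the proof.

**Remark 4.5.** Two steps in the argument of [1] are invalid.

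First, its equation (7) asserts $\|\mathbf F\mathbf O-\mathbf G\|_F=\|\mathbf F-\mathbf G\mathbf O^T\|_F$. Here $\mathbf G$ is the normalized membership matrix and $\mathbf O$ is $(K+1)\times K$ with orthonormal columns. If $\mathbf o$ is a unit vector orthogonal to those columns, the correct identity is

$$\|\mathbf F-\mathbf G\mathbf O^T\|_F^2=\|\mathbf F\mathbf O-\mathbf G\|_F^2+\|\mathbf F\mathbf o\|^2 .$$

On $G_m$ the omitted term tends to $1$.

Second, its Appendix D assumes $\mu(C_a\setminus\hat S_t)\ge\mu(C_a\setminus\hat S_r)$ without loss of generality. In Cases 3 and 4 there, more than half the volume of $C_a$ lies in $\hat S_t$, so the opposite strict inequality holds.

## 5. Extension: A Bound for Every Correction

We answer **Q3** by repairing both steps. Put $\mathbf U=[\mathbf u_1,\dots,\mathbf u_{K+1}]$ and $\mathbf x_i=\mathbf U\tilde{\mathbf F}_{i,:}^T\in\mathbb R^N$. Since $\mathbf U$ is an isometry, the points $\mathbf x_i$ give the same clustering costs as the rows of $\tilde{\mathbf F}$. For a partition $S=(S_1,\dots,S_p)$, define

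$$\mathbf g_r=\frac{\mathbf D^{1/2}\mathbf 1_{S_r}}{\sqrt{\mu(S_r)}},\qquad W(S)=\sum_r\sum_{i\in S_r}d_i\|\mathbf x_i-\mathbf g_r\|^2,\qquad \Psi(S)=\frac{1-\tilde d\,(1-\bar\phi(S))}{1-\lambda_{K+2}} .$$

The vectors $\mathbf g_r$ are orthonormal, and $\Psi(\hat S)=\Psi$.

**Lemma 5.1.** *Every partition $S$ with $p\in\{K,K+1\}$ parts satisfies*

$$W(S)\le4\max_r\mu(S_r)\,\bigl[(K+1-p)\lambda_{K+1}^2+4p\,\Psi(S)\bigr].$$

The proof, in Appendix C, expands one Frobenius norm. Working in $\mathbb R^N$ removes the need for an aligning matrix.

**Lemma 5.2.** *If $R\ge2(1+\alpha)W(\hat S)$, then for every output of ISC some permutation $\sigma$ satisfies*

$$\mu(\mathcal M_\sigma)\le R+\tfrac12\mu_{\max}\lfloor R/\mu_{\min}\rfloor .$$

Appendix D proves this by giving each output cluster its most common label, counted by volume.

**Theorem 5.3 (Corrected Bound).** *Let $R=8(1+\alpha)\mu_{\max}(\lambda_{K+1}^2+4K\Psi)$ and $\beta=\mu_{\max}/\mu_{\min}$. For every $\delta>0$, every output of ISC satisfies*

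$$|\mathcal M|\ \le\ \frac{R+\frac12\mu_{\max}\lfloor R/\mu_{\min}\rfloor}{d_{\min}}\ \le\ 4(1+\alpha)(2+\beta)\,\tilde\mu\,(\lambda_{K+1}^2+4K\Psi). \tag{4}$$

*Proof.* Lemma 5.1 gives $2(1+\alpha)W(\hat S)\le R$. Apply Lemma 5.2 and use $d_{\min}|\mathcal M|\le\mu(\mathcal M_\sigma)$. Dropping the floor gives the second inequality. $\square$

The term $\lambda_{K+1}^2$ cannot be removed, since $\beta\to3$ on the graphs $G_m$. The bound (4) can be far below $N$. For $K$ disjoint cliques of size $n$ it is at most $12(1+\alpha)n[(n-1)^{-2}+4K\delta]$, which forces exact recovery for large $n$ and small enough $\delta$.

**Remark 5.4.** *If $\lambda_{K+1}^2\le K\Psi$ and $\beta\le29$, then (1) itself holds for every $\delta>0$.*

*Proof.* By Theorem 4.1 we may assume $q>638/639$. Then $(1+\lambda_1)^2>3.99$, so $B>638(1+\alpha)\tilde\mu K\Psi$. The right side of (4) is at most $620(1+\alpha)\tilde\mu K\Psi$. $\square$

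## 6. Conclusion

For the conventional regularizers of *ISC*, the bound of Li et al. follows from a volume count and two elementary eigenvalue inequalities. For very small regularizers it is false, and Theorem 5.3 replaces it. Two questions remain.

**Exact Threshold for More Clusters.** For $K\ge3$ we have not determined the least $\delta$ for which (1) holds on all graphs.

**High Degree Heterogeneity.** Both (1) and (4) involve $\Psi\ge(1-d_{\min}/d_{\max})/2$, so they can be informative only on nearly regular graphs. A useful guarantee for heterogeneous graphs will need a different quantity.

## Appendix A. Proof of Proposition 4.3

Put $s=1/(1+\delta)$. Since $q\le s$, Theorem 4.1 shows that (3) is sufficient.

For necessity, let $G$ consist of the two edges $\{1,2\}$ and $\{3,4\}$. They form the optimal partition, so $\bar\phi_2(G)=0$, $\tilde\mu=2$ and $q=s$. The matrix $\mathbf L=s\mathbf A$ has eigenvalues $s,s,-s,-s$. Hence $\Psi=(1-s)/(1+s)$ and

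$$B=4\cdot160(1+\alpha)(1-s^2).$$

Choose $\mathbf u_1=\frac12(1,1,1,1)^T$, $\mathbf u_2=\frac12(1,1,-1,-1)^T$ and $\mathbf u_3=\frac12(1,-1,1,-1)^T$. The rows of $\sqrt3\,\tilde{\mathbf F}$ are

$$(1,1,-1),\qquad(1,1,1),\qquad(1,-1,-1),\qquad(1,-1,1).$$

So the embedded nodes form a square. If $\ell$ is its squared side length, a partition into opposite sides costs $\ell$, a partition into three nodes and one costs $4\ell/3$, and the partition into diagonals costs $2\ell$.

Therefore $(\{1,3\},\{2,4\})$ has minimum cost and is an output for every $\alpha\ge1$. It has $|\mathcal M|=2$, and $B\ge2$ is exactly (3).

For $\alpha=1$ and $\delta\le1/1279$, the left side of (3) is at most $320\cdot2559/1280^2=2559/5120<1/2$. In this range $K\Psi<1$, so the example lies in the case treated in [1]. $\square$

## Appendix B. Proof of Proposition 4.4

Let $X$ and $Y$ be copies of the complete tripartite graph with parts of size $m$, and let $Z$ be a clique on $2m+1$ nodes. All three blocks are $2m$-regular. Form $G_m$ by adding three pairwise disjoint edges, two between $X$ and $Y$ and one between $Y$ and $Z$. Then $\mu(X)\sim\mu(Y)\sim6m^2$ and $\mu(Z)\sim4m^2$. All estimates below are uniform in $0<\delta\le1/m$.

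**(i)** The edge between $Y$ and $Z$ is the only bridge. Cutting it gives average conductance asymptotic to

$$\frac12\Bigl(\frac1{12m^2}+\frac1{4m^2}\Bigr)=\frac1{6m^2}.$$

Any other bipartition cuts at least two edges, so its average conductance is at least $4/\mu(V)\sim1/(4m^2)$. Hence $\hat S=(X\cup Y,Z)$ is the unique optimum for large $m$.

**(ii)** Let $\mathbf A_0$ be the adjacency matrix before the three edges are added. The matrix $\mathbf A_0/(2m)$ has eigenvalue $1$ three times, and its other eigenvalues belong to $\{0,-1/(2m),-1/2\}$. We have $\|\mathbf A-\mathbf A_0\|_2=1$, and the diagonal entries of $\mathbf D_\tau$ lie in $[2m,2m+4]$. Therefore $\|\mathbf L-\mathbf A_0/(2m)\|_2=O(1/m)$.

By Weyl's inequality, $\lambda_3=1-O(1/m)$ and $\lambda_4=O(1/m)$. Also $\lambda_N=-1/2+O(1/m)$, so ordering eigenvalues by magnitude, as in [2], selects the same three eigenvectors.

Now $\tilde d=1-O(1/m)$, and both $\hat S$ and $S=(X,Y,Z)$ have average conductance $O(1/m^2)$. So $\Psi$ and $\Psi(S)$ are $O(1/m)$. Since $\tilde\mu=O(m)$, (ii) follows.

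**(iii)** Lemma 5.1 with $p=3$ gives $W(S)=O(m)$. For a fixed partition, $\sqrt{\operatorname{COST}}$ is the distance from $(\mathbf x_i)_i$ to the subspace of configurations constant on each part, in the norm $(\sum_id_i\|\mathbf x_i\|^2)^{1/2}$. Replacing each $\mathbf x_i$ by the vector $\mathbf g_r$ of its block thus changes $\sqrt{\operatorname{COST}}$ by at most $\sqrt{W(S)}=O(\sqrt m)$.

A cluster made of two orthonormal points with weights $a$ and $b$ costs $2ab/(a+b)$. Consequently

$$\operatorname{COST}(\hat S)=(6+o(1))m^2,\qquad \operatorname{OPT}\le\operatorname{COST}(X,Y\cup Z)=(4.8+o(1))m^2 .$$

Let $C$ have minimum cost, and use its centers for the corresponding parts of $\hat S$. Only the nodes of $\mathcal M$ change their center. All points and centers lie in the unit ball, so

$$\operatorname{COST}(\hat S)\le\operatorname{OPT}+4(2m+1)|\mathcal M| .$$

Thus $|\mathcal M|\ge(0.15-o(1))m\ge m/7$ for large $m$. $\square$

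## Appendix C. Proof of Lemma 5.1

Since $d_i/(d_i+\tau)\ge\tilde d$ for every $i$,

$$\mathbf g_r^T\mathbf L\mathbf g_r=\frac1{\mu(S_r)}\sum_{i,j\in S_r}\mathbf A_{ij}\sqrt{\frac{d_id_j}{(d_i+\tau)(d_j+\tau)}}\ \ge\ \tilde d\,(1-\phi(S_r)). \tag{5}$$

Put $\mathbf T=\sum_{j\le K+1}\lambda_j\mathbf u_j\mathbf u_j^T=\mathbf U\mathbf F^T$ and $\mathbf P=\sum_r\mathbf g_r\mathbf g_r^T$. Comparing eigenvalues on each $\mathbf u_j$, and using $0<1-\lambda_{K+2}\le2$, gives

$$\mathbf I-\mathbf T\ \preceq\ \frac{2}{1-\lambda_{K+2}}\,(\mathbf I-\mathbf L).$$

Also $\|\mathbf T\|_F^2=\sum_{j\le K+1}\lambda_j^2\le p+(K+1-p)\lambda_{K+1}^2$. With (5), these yield

$$\|\mathbf T-\mathbf P\|_F^2=\|\mathbf T\|_F^2-p+2\sum_r\mathbf g_r^T(\mathbf I-\mathbf T)\mathbf g_r\ \le\ (K+1-p)\lambda_{K+1}^2+4p\,\Psi(S). \tag{6}$$

Let $i\in S_r$ and $w=\sqrt{d_i/\mu(S_r)}$. Column $i$ of $\mathbf P$ is $w\mathbf g_r$, and column $i$ of $\mathbf T$ is $wt\mathbf x_i$ for some $t\ge0$. If $\mathbf x_i$ is a unit vector, then

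$$\|\mathbf x_i-\mathbf g_r\|\le|1-t|+\|t\mathbf x_i-\mathbf g_r\|\le2\|t\mathbf x_i-\mathbf g_r\| .$$

The outer inequality also holds if $\mathbf x_i=\mathbf 0$. Hence $d_i\|\mathbf x_i-\mathbf g_r\|^2\le4\mu(S_r)\|(\mathbf T-\mathbf P)_{:,i}\|^2$. Sum over $i$ and apply (6). $\square$

## Appendix D. Proof of Lemma 5.2

Let $\mathbf c_a\in\mathbb R^N$ be the center of $C_a$, and put $n_{ar}=\mu(C_a\cap\hat S_r)$ and $n_a=\mu(C_a)$. We have $\operatorname{COST}(C)\le\alpha\operatorname{OPT}\le\alpha W(\hat S)$. Summing $\|\mathbf g_r-\mathbf c_a\|^2\le2\|\mathbf g_r-\mathbf x_i\|^2+2\|\mathbf x_i-\mathbf c_a\|^2$ with weights $d_i$ gives

$$\sum_{a,r}n_{ar}\|\mathbf g_r-\mathbf c_a\|^2\le2(1+\alpha)W(\hat S)\le R .$$

Let $\pi(a)$ be an index $r$ maximizing $n_{ar}$. The $\mathbf g_r$ are orthonormal and their weighted mean is the best center, so

$$\sum_rn_{ar}\|\mathbf g_r-\mathbf c_a\|^2\ \ge\ n_a-\frac1{n_a}\sum_rn_{ar}^2\ \ge\ n_a-n_{a\pi(a)} .$$

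(The last step is the familiar comparison of Gini impurity with misclassification error.) Thus $Q=\bigcup_a(C_a\setminus\hat S_{\pi(a)})$ has volume at most $R$.

Suppose $\pi$ misses $h$ indices. The corresponding parts $\hat S_r$ lie inside $Q$, so $h\le\lfloor R/\mu_{\min}\rfloor$. For each $r$ in the image of $\pi$, keep the label $r$ on one cluster $a\in\pi^{-1}(r)$ with the largest $n_{ar}$. Give the $h$ missed labels to the other $h$ clusters. This defines a permutation $\sigma$.

A node of $\mathcal M_\sigma\setminus Q$ lies in $C_a\cap\hat S_{\pi(a)}$ for a relabeled cluster $a$. Each such set has volume at most $\mu_{\max}/2$, because the cluster that kept the label meets $\hat S_{\pi(a)}$ in at least as much volume. Hence $\mu(\mathcal M_\sigma)\le R+h\mu_{\max}/2$. $\square$
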